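\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\mtc}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bt}{\bm{t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\collapse}{\mathrm{NP}\subseteq\mathrm{BPP}}

\begin{document}

\title{The Exact Approximation Threshold of Two-Stage Linear Programs with Independent Decision-Dependent Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two-stage stochastic linear programs in which the first stage decision selects, for each of $n$ independent blocks, one of finitely many discrete distributions. Fix the description of a block, including bounds on the sensitivity of the recourse, and assume that the part of its decision which enters the first stage constraints has a convex range. We define a constant $\gamma$ through a small transportation problem and prove that it is the exact threshold of efficient approximation. An L-shaped method which recouples the distributions at every iteration has expected error at most $\gamma n+\eps$. Its running time is polynomial in $1/\eps$ and in the size and magnitude of the data, although the number of distributions is exponential. No smaller constant is achievable unless $\collapse$. We likewise determine the exact approximation ratio for monotone revenue maximization with nonnegative random resources.
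\end{abstract}

\section{Introduction}\label{sec:intro}

A two-stage stochastic program with decision-dependent uncertainty has the form
\[
\min_{x\in\mtc X}~c^\top x+\Ex_{\mathsf P(x)}[Q(x,\xi)],
\]
where $Q$ is the optimal second stage cost. Pantuso and Hewitt \cite{PH} extend the L-shaped method to the case in which $\mathsf P(x)$ ranges over a finite set $\mtc D$. In their applications each of $n$ facilities operates at one of $J$ levels, so that $|\mtc D|=J^n$. Their optimality cuts act on one distribution at a time, and a method that uses only such cuts has to visit all of them \cite{FGPW}. Among their directions for future work is the transfer of cuts between distributions. Behind this lies a basic question: \emph{how well can these problems be solved without enumerating the distributions?}

We answer this question for linear recourse and independent blocks. A block has a set of \emph{levels} $\mtc J=\{1,\dots,J\}$. Level $j$ has a nonempty polytope $\mtc X_j\subset\R^k$ of local decisions and a finite set $\mtc S_j$ of scenarios. Scenario $s\in\mtc S_j$ has probability $\pi_s>0$ and produces the \emph{outcome} $\xi_s(x)=b_s+A_sx\in\R^m$. A matrix $M$ extracts the part of the local decision that appears in the first stage constraints. A \emph{decision} is a tuple $\bx=(u,(j_i,x_i)_{i=1}^n)$ feasible for
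\begin{subequations}\label{eq:sp}
\begin{align}
F^*=\min~&F(\bx):=c^\top u+\Ex\,[Q(u,\xi;\bs,\omega)]\\
\text{s.t. }&u\in\mtc U,\qquad j_i\in\mtc J,\quad x_i\in\mtc X_{j_i},\quad Mx_i=u_i\qquad i=1,\dots,n.
\end{align}
Here $\mtc U$ is a polytope and $u_1,\dots,u_n$ are subvectors of $u$, which may have further components. The scenarios $s_i\in\mtc S_{j_i}$ in $\bs=(s_1,\dots,s_n)$ are drawn independently, $\xi_i=\xi_{s_i}(x_i)$, and $\omega$ is an exogenous random element independent of $\bs$. The second stage problem is
\begin{equation}\label{eq:Q}
Q(u,\xi;\bs,\omega)=\min_{y\ge0}\Big\{q^\top y~\Big|~Wy=h-Tu+\sum_{i=1}^nH_i\xi_i\Big\},
\end{equation}
\end{subequations}
where all of $q,W,T,h,H_i$ may depend on $(\bs,\omega)$. The levels are part of the decision, so the $J^n$ level vectors partition the feasible set even when the sets $\mtc X_j$ overlap. A first stage cost of $(j_i,x_i)$ can be included as a deterministic coordinate of $\xi_i$. Common random factors enter through $\omega$.

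We fix a \emph{block model}, which consists of the data of a block together with bounds on the sensitivity of $Q$ to that block, and we require $\bigcup_jM\mtc X_j$ to be convex. The number of blocks and the linear programs of the two stages form the input. The precise assumptions are A1--A3 in Section~\ref{sec:method}. With each block model we associate a number $\gamma\ge0$, its \emph{coupling gap}. Our main result has two parts.
\begin{itemize}
\item An L-shaped method finds a decision of expected cost at most $F^*+\gamma n+\eps$. Its running time is polynomial in $1/\eps$ and in the size and magnitude of the data, so it depends on $|\mtc D|$ only through a polynomial in $\log|\mtc D|$ (Theorem~\ref{thm:upper}).
\item For $\gamma'<\gamma$, no polynomial algorithm guarantees $F^*+\gamma'n$ unless $\collapse$. Under the randomized exponential time hypothesis, this guarantee requires time $2^{n/(\log n)^{O(1)}}$ (Theorem~\ref{thm:lower}).
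\end{itemize}
The transition is abrupt. When the first stage vectors and subgradients have norm $O(\sqrt n)$, as they do in our hard instances, error $(\gamma+\delta)n$ is reached after $O(\delta^{-2})$ second stage linear programs, however many distributions there are.

The same method attains the best possible approximation \emph{ratio} for monotone revenue maximization with nonnegative resources (Theorems~\ref{thm:upperratio} and~\ref{thm:lowerratio}). We also obtain a dichotomy. Unless $\collapse$, a block model admits an additive approximation scheme exactly when the value function is convex in $u$ for all of its instances (Theorem~\ref{thm:dichotomy}).

Section~\ref{sec:lit} reviews related work. Section~\ref{sec:method} develops the method and Section~\ref{sec:opt} proves that it is optimal. Section~\ref{sec:app} evaluates the thresholds for a production planning model, and Section~\ref{sec:conc} concludes.

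\section{Literature and contribution}\label{sec:lit}

Decisions may affect either the time at which uncertainty is revealed or its distribution \cite{GG}. Our subject is the second effect; see \cite{HBT} for a range of models. Problems with finitely many candidate distributions were solved by implicit enumeration in \cite{JWW}, and in \cite{PH} by an extension of the L-shaped method of \cite{VW}. The latter extension has been specialized to pricing \cite{DP} and to network flexibility design \cite{FGPW}. Both \cite{PH} and \cite{FGPW} derive inequalities valid across distributions. Those of \cite{FGPW} imply the dominant scenario cuts of \cite{PH} and, as their authors point out, use only first moments. Independent decision-dependent capacities are treated by successive refinement in \cite{MA}. These methods aim at exact solutions, and their guarantees do not include polynomial running time.

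Another approach writes the random data as a function of the decision and of an exogenous random vector \cite{BCV}. This amounts to fixing one coupling of all the distributions. Related conditions for convexity appear in performative prediction \cite{MPZ} and, for Gaussian laws, in \cite{JP,Gue}. Approximation schemes are known when the objective depends on a single sum of independent variables \cite{LY}. For deterministic separable problems, the error of the convex envelope is bounded by the nonconvexities of the summands \cite{UB}. The expected recourse in \eqref{eq:sp} is in general neither separable nor a function of one sum.

Our contribution is to let the coupling depend on the current master solution, to choose it jointly with a rounding of that solution, and to show that the resulting guarantee cannot be improved for any block model. We are not aware of earlier matching bounds for this class. Changing the coupling matters: Section~\ref{sec:example} gives a model with $\gamma=0$ for which the convex hull relaxation of every exogenous reformulation has error at least $n/3$.

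Several tools are borrowed. The master problem uses the hull formulation of Balas \cite{Balas} and dual averaging \cite{Nes,SS}. The coupling problem is a variant of barycentric weak transport \cite{GRST}, whose duality goes back to Strassen \cite{Str}. Averages of barycentric projections also occur in \cite{CTF}. The lower bounds use the PCP theorem of \cite{BMV} and a long code construction \cite{BGS}, in the tradition of hardness proofs for continuous optimization such as \cite{BR,BRS}. The plan of deriving an algorithm and a matching reduction from a single gap is that of Raghavendra \cite{Rag} for constraint satisfaction. Here the unique games conjecture is not needed.

\section{The L-shaped method with coupling cuts}\label{sec:method}

We take the sets $\mtc S_j$ to be disjoint, write $\mtc S$ for their union, and let $j(s)$ be the level of scenario $s$. The set of possible outcomes is $\Xi=\{\xi_s(x)\mid s\in\mtc S,\ x\in\mtc X_{j(s)}\}$. Besides the data $(\mtc X_j,\pi_s,b_s,A_s,M)$, a block model specifies a nonempty polytope $\Lambda\subset\R^m$ of marginal prices and a pseudometric $d$ on $\mtc S$. All data are rational and norms are Euclidean. Constants hidden in $O(\cdot)$ may depend on the block model.

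An \emph{instance} is a feasible problem \eqref{eq:sp} together with a number $L\ge1$. We suppose that $\omega$ has finite support, which may be exponentially large, and that $\omega$ can be sampled and the data of \eqref{eq:Q} computed in polynomial time. We make the following assumptions throughout.
\begin{itemize}
\item[\textbf{A1}] The set $\bigcup_{j\in\mtc J}M\mtc X_j$ is convex.
\item[\textbf{A2}] We have $\|c\|\le L$ and $\|u\|\le L$ on $\mtc U$. For all $u\in\mtc U$, $\xi\in\Xi^n$, $\bs\in\mtc S^n$ and $\omega$, the value \eqref{eq:Q} is finite, and one can find in polynomial time an optimal dual solution $\rho$ with $\|T^\top\rho\|\le L$ and $H_i^\top\rho\in\Lambda$ for all $i$.
\item[\textbf{A3}] For the same arguments and all $\bt\in\mtc S^n$,
\[
|Q(u,\xi;\bs,\omega)-Q(u,\xi;\bt,\omega)|\le\sum_{i=1}^nd(s_i,t_i).
\]
\end{itemize}
Assumption A1 holds when $M=I$ and the levels subdivide a polytope. It also holds when $M=0$, in which case the levels form an arbitrary menu. If A1 fails, some rational segment meets the set only in its two endpoints. One can then encode binary variables, and feasibility is already NP-hard. In A3 one takes $d=0$ when the blocks affect the second stage only through their outcomes. A nonzero $d$ allows decision-dependent costs and matrices.

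\subsection{The coupling problem}

The convex hull of the choices of one block is
\[
\mtc Z=\{z=(\lambda_j,v_j)_{j\in\mtc J}\mid\lambda\in\Delta,\ v_j\in\lambda_j\mtc X_j\},
\]
where $\Delta$ is the unit simplex of $\R^J$, with vertices $e_j$. The choice $(j,x)$ is identified with the point having $\lambda=e_j$ and $v_j=x$. Define the linear functions
\[
\bar x(z)=\sum_{j\in\mtc J}v_j,\qquad \xi_s[z]=\lambda_{j(s)}b_s+A_sv_{j(s)}.
\]
The master problem will be solved over the polytope
\[
\mtc P=\{\bz=(u,z_1,\dots,z_n)\mid u\in\mtc U,\ z_i\in\mtc Z,\ M\bar x(z_i)=u_i\},
\]
which contains all decisions.

Let $\psi(e)=\max_{\theta\in\Lambda}\theta^\top e$. For $z=(\lambda_j,v_j)_j\in\mtc Z$ and a parameter $a\in(0,1]$, the \emph{coupling problem} is
\begin{subequations}\label{eq:cp}
\begin{align}
\gamma_a(z)=\min_{\hat z,\,\kappa\ge0}~&\sum_{s\in\mtc S}\psi\Big(\frac{\pi_s}{a}\xi_s[\hat z]-\sum_{t\in\mtc S}\kappa_{st}\xi_t[z]\Big)+\sum_{s,t\in\mtc S}\kappa_{st}\lambda_{j(t)}d(s,t)\label{eq:cp:obj}\\
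\text{s.t. }&\hat z=(\hat\lambda_j,\hat v_j)_j\in\mtc Z,\quad M\hat v_j=\hat\lambda_jM\bar x(z)\qquad\forall j\in\mtc J,\label{eq:cp:round}\\
&\sum_{t\in\mtc S_j}\kappa_{st}=\pi_s\hat\lambda_{j(s)}\qquad\forall s\in\mtc S,\ j\in\mtc J,\label{eq:cp:row}\\
&\sum_{s\in\mtc S}\kappa_{st}=\pi_t\qquad\forall t\in\mtc S.\label{eq:cp:col}
\end{align}
\end{subequations}
We use $a=1$ except for revenue maximization. Problem \eqref{eq:cp} is a linear program whose size does not depend on $n$.

The point $\hat z$ describes a randomized rounding of $z$. With probability $\hat\lambda_j$ we choose level $j$ and the local decision $\hat v_j/\hat\lambda_j$. By \eqref{eq:cp:round}, its image under $M$ is $M\bar x(z)$. After rounding, scenario $s$ occurs with probability $p_s=\pi_s\hat\lambda_{j(s)}$. For each level $j$, the columns of $\kappa$ indexed by $\mtc S_j$ couple this scenario with a scenario of level $j$. The problem is feasible: A1 provides a point $\hat z$, and we can take $\kappa_{st}=p_s\pi_t$.

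\begin{definition}
The \emph{coupling gap} of the block model is $\gamma=\sup_{z\in\mtc Z}\gamma_1(z)$.
\end{definition}
The gap is finite because all variables in \eqref{eq:cp} are bounded. The method does not need to know its value.

\subsection{Distribution-independent optimality cuts}

Let $\bz\in\mtc P$. For each block, solve \eqref{eq:cp} at $z_i$, obtaining $\hat z_i$, $\kappa^i$ and $p^i$. Draw $s_i$ with law $p^i$, independently over the blocks, and draw $\omega$. Put $j_i=j(s_i)$ and $x_i=\hat v_{ij_i}/\hat\lambda_{ij_i}$. Then $\hat\bx=(u,(j_i,x_i)_i)$ is a decision, which we call the \emph{rounded decision}.

Solve the single second stage problem $Q(u,\xi;\bs,\omega)$ with $\xi_i=\xi_{s_i}(x_i)$, and let $\rho$ be the dual solution given by A2. For $z'=(\lambda'_j,v'_j)_j\in\mtc Z$ set
\[
m_i(z')=\sum_{t\in\mtc S}\frac{\kappa^i_{s_it}}{p^i_{s_i}}\,\xi_t[z'],\qquad
d_i(z')=\sum_{t\in\mtc S}\frac{\kappa^i_{s_it}}{p^i_{s_i}}\,\lambda'_{j(t)}d(s_i,t).
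\]
The \emph{coupling cut} generated at $\bz$ is the random affine function
\begin{equation}\label{eq:cut}
\ell(\bz')=c^\top u'+\rho^\top\Big(h-Tu'+\sum_{i=1}^nH_im_i(z_i')\Big)-\sum_{i=1}^nd_i(z'_i),
\end{equation}
with the data evaluated at $(\bs,\omega)$. We first show that its expectation is a valid lower bound under every distribution.

\begin{theorem}\label{thm:safe}
For every $\bz\in\mtc P$ and every decision $\bx'$, the cut generated at $\bz$ satisfies $\Ex\,\ell(\bx')\le F(\bx')$.
\end{theorem}
\begin{proof}
Write $\bx'=(u',(j'_i,x'_i)_i)$. Given $(\bs,\omega)$, draw $t_i\in\mtc S_{j'_i}$ with probabilities $\kappa^i_{s_it}/p^i_{s_i}$, independently over $i$. These probabilities sum to one by \eqref{eq:cp:row}. The pairs $(s_i,t_i)$ are independent of each other and of $\omega$, and $t_i$ has law $\pi$ on $\mtc S_{j'_i}$ by \eqref{eq:cp:col}. Thus $(\bt,\omega)$ has exactly the distribution enforced by $\bx'$.

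Let $\xi'_i=\xi_{t_i}(x'_i)$. Weak duality and A3 give
\[
\rho^\top\Big(h-Tu'+\sum_iH_i\xi'_i\Big)\le Q(u',\xi';\bs,\omega)\le Q(u',\xi';\bt,\omega)+\sum_id(s_i,t_i).
\]
At the point $z'_i$ that represents $(j'_i,x'_i)$, the quantities $m_i(z'_i)$ and $d_i(z'_i)$ are the conditional expectations of $\xi'_i$ and $d(s_i,t_i)$ given $(\bs,\omega)$. Adding $c^\top u'$ and taking expectations proves the claim.
\end{proof}

At the point where it is generated, the cut almost reaches the cost of the rounded decision.

\begin{theorem}\label{thm:tight}
For $a=1$, the cut and the rounded decision generated at $\bz\in\mtc P$ satisfy
\[
\Ex\,F(\hat\bx)\le\Ex\,\ell(\bz)+\sum_{i=1}^n\gamma_1(z_i)\le\Ex\,\ell(\bz)+\gamma n.
\]
\end{theorem}
\begin{proof}
By strong duality, and since $H_i^\top\rho\in\Lambda$,
\begin{align*}
c^\top u+Q(u,\xi;\bs,\omega)-\ell(\bz)&=\sum_i\Big((H_i^\top\rho)^\top\big(\xi_i-m_i(z_i)\big)+d_i(z_i)\Big)\\
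&\le\sum_i\Big(\psi\big(\xi_i-m_i(z_i)\big)+d_i(z_i)\Big).
\end{align*}
Given $\hat\bx$, the scenarios $\bs$ have the distribution enforced by $\hat\bx$. The left side therefore has expectation $\Ex F(\hat\bx)-\Ex\ell(\bz)$. On the event $s_i=s$ we have $p^i_s\xi_i=\pi_s\xi_s[\hat z_i]$. Since $\psi$ is positively homogeneous, the expectation of the $i$th term on the right is the objective \eqref{eq:cp:obj}, to which scenarios with $p_s^i=0$ contribute nothing.
\end{proof}

Applying both theorems at an optimal decision of any instance, for example one with linear $Q$, shows that $\gamma\ge0$.

The two proofs apply to any feasible solution of \eqref{eq:cp}, with its objective value in place of $\gamma_1(z_i)$. The product coupling $\kappa_{st}=p_s\pi_t$ gives cuts that see the outcomes of the other distributions only through their means. If $\bz$ is a decision, we can take $\hat z_i=z_i$ and couple each chosen level identically with itself. The inequality $\mu\ge\Ex\,\ell(\cdot)$ on the total cost $\mu$ is then tight at $\bz$, is valid for all $J^n$ distributions, and needs no big-$M$ constant to switch it off.

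\subsection{Convergence}

The weights $\kappa^i_{s_it}/p^i_{s_i}$ sum to one over each $\mtc S_j$. Hence the coefficients of each $z'_i$ in \eqref{eq:cut} are $O(1)$, while the coefficient vector of $u'$ has norm at most $2L$. We can therefore compute an integer $G=O(\sqrt n+L)$ such that $\|\bz\|\le G$ on $\mtc P$ and $\|\nabla\ell\|\le G-1$ for every cut. Algorithm~\ref{alg:ls} aggregates the cuts in a regularized master problem. It rounds their gradients only to control encoding lengths.

\begin{algorithm}[ht]
\caption{L-shaped method with coupling cuts}\label{alg:ls}
\begin{algorithmic}
\State $\eta\gets\eps/(4G^2)$, \ $N\gets\lceil8G^4/\eps^2\rceil$
\For{$r=1,\dots,N$}
\State Let $\bz^r$ minimize $\sum_{r'<r}(g^{r'})^\top\bz+\|\bz\|^2/(2\eta)$ over $\mtc P$
\State Generate at $\bz^r$ a rounded decision $\hat\bx^r$ and a coupling cut $\ell^r$
\State Round $\nabla\ell^r$ to a point $g^r$ of a fixed grid, with $\|g^r-\nabla\ell^r\|\le\min\{1,\eps/(8G)\}$
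\EndFor
\State \Return $\hat\bx=\hat\bx^r$ for a uniformly random $r$, and $\underline F=\min_{\bz\in\mtc P}\frac1N\sum_r\ell^r(\bz)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Assume A1--A3 and let $\eps>0$ be rational. Algorithm~\ref{alg:ls} with $a=1$ returns a decision $\hat\bx$ and a number $\underline F$ such that
\[
\Ex\,\underline F\le F^*\le\Ex\,F(\hat\bx)\le\Ex\,\underline F+\gamma n+\eps.
\]
It solves $O(1+(n+L^2)^2/\eps^2)$ second stage problems. Its expected running time is polynomial in the input size, $L$ and $1/\eps$.
\end{theorem}
\begin{proof}
We use the standard regret bound for the regularized master \cite[Theorem~2.11]{SS}. For any vectors $g^r$ of norm at most $G$ and every $\bz\in\mtc P$, it states that
\[
\sum_{r=1}^N(g^r)^\top(\bz^r-\bz)\le\frac{\|\bz\|^2}{2\eta}+\eta NG^2 .
\]
The right side is at most $N\eps/2$. Replacing $g^r$ by $\nabla\ell^r$ changes each term on the left by at most $\eps/4$. Thus, on every run,
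\begin{equation}\label{eq:regret}
\frac1N\sum_{r=1}^N\ell^r(\bz^r)\le\underline F+\eps .
\end{equation}
Theorems~\ref{thm:safe} and~\ref{thm:tight} apply in each iteration, conditionally on the previous ones. The former, at an optimal decision, gives $\Ex\,\underline F\le F^*$. The latter and \eqref{eq:regret} give the last inequality of the statement. The middle one holds because $\hat\bx$ is feasible.

Each master problem is a convex quadratic program. Its encoding length is polynomial because the $g^r$ lie on a fixed grid, so it is solvable in polynomial time \cite{KTK}. The rest of an iteration consists of $n+1$ linear programs and of sampling.
\end{proof}

The blocks need not be identical. If block $i$ has its own model with gap $\gamma^{(i)}$, the same proof gives the error $\sum_i\gamma^{(i)}+\eps$. The running time is then also polynomial in the size and magnitude of the block models.

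\subsection{Revenue maximization}

When the outcomes are resources, such as capacities or supplies, it is natural to ask for a ratio. Write $R=-F$ and $R^*=-F^*$, and assume the following.
\begin{itemize}
\item[\textbf{A4}] The block model has $\Xi\subset\R^m_+$, $\Lambda=[-1,0]^m$ and $d=0$. The instance satisfies $c^\top u+Q(u,0;\bs,\omega)\le0$ for all $u\in\mtc U$, $\bs$ and $\omega$.
\end{itemize}
Thus additional resources never reduce the revenue, and the revenue is nonnegative without any. The bound of one on the prices only fixes the unit of money.

Under A4, $\psi(e)$ is the sum of the negative parts of the coordinates of $e$. Hence $\gamma_a(z)\ge0$, with equality exactly when some feasible solution of \eqref{eq:cp} satisfies
\begin{equation}\label{eq:dom}
\pi_s\xi_s[\hat z]\ge a\sum_{t\in\mtc S}\kappa_{st}\xi_t[z]\qquad\forall s\in\mtc S.
\end{equation}
\begin{definition}
The \emph{coupling ratio} $\alpha$ is the largest $a\in[0,1]$ such that \eqref{eq:dom} can be satisfied for every $z\in\mtc Z$.
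\end{definition}
By nonnegativity and compactness, the values of $a$ with this property form the closed interval $[0,\alpha]$.

\begin{theorem}\label{thm:upperratio}
Assume A1--A4 and let $0<a\le\alpha$ be rational. Algorithm~\ref{alg:ls} with parameter $a$ returns a decision with $\Ex\,R(\hat\bx)\ge aR^*-\eps$, within the time bound of Theorem~\ref{thm:upper}.
\end{theorem}
\begin{proof}
Consider the cut generated at $\bz$. Put $\theta_i=H_i^\top\rho\le0$ and $\ell_0=c^\top u+\rho^\top(h-Tu)$. Weak duality at $\xi=0$ and A4 give $\ell_0\le0$, so $\ell_0\le a\ell_0$. Since $\gamma_a(z_i)=0$, inequality \eqref{eq:dom} holds, and $\xi_i\ge a\,m_i(z_i)$. Therefore
\[
c^\top u+Q(u,\xi;\bs,\omega)=\ell_0+\sum_i\theta_i^\top\xi_i\le a\ell_0+a\sum_i\theta_i^\top m_i(z_i)=a\,\ell(\bz).
\]
It follows that $\Ex F(\hat\bx^r)\le a\,\Ex\ell^r(\bz^r)$ for every $r$. Theorem~\ref{thm:safe} and \eqref{eq:regret} hold for every $a$, and they yield $\Ex F(\hat\bx)\le a(F^*+\eps)$.
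\end{proof}

\subsection{A numerical example}\label{sec:example}

The following model has three levels with two scenarios each. Let
\[
\begin{aligned}
r_1&=(1,0),& r_2&=(0,1),& r_3&=(-1,-1),& r_{j+3}&=r_j,\\
o_1&=(1,0),& o_2&=(1,1),& o_3&=(0,1),& o_{j+3}&=-o_j .
\end{aligned}
\]
For all $j$ we have $r_{j-1}+r_{j+1}=-r_j$ and $o_{j-1}+o_{j+1}=o_j$. Let $B_j$ be the linear map with $B_jr_j=o_j$ and $B_jr_{j+1}=o_{j+1}$. Level $j\in\{1,2,3\}$ has $\mtc X_j=\operatorname{conv}\{0,r_j,r_{j+1}\}$ and the equally likely outcomes $\pm B_jx$. Take $M=I$, $\Lambda=[-1,1]^2$ and $d=0$.

The levels subdivide a triangle, and their distributions agree on common edges. However, the two scenarios exchange places when $x$ travels once around the origin.

An \emph{exogenous reformulation} is a family of random vectors $\Theta(x)$ on a common probability space, such that $\Theta(x)$ has the distribution of the outcome at $x$. Its \emph{convex hull relaxation} allows each block to choose any convex combination of the pairs $(x,\Theta(x))$.

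\begin{proposition}\label{prop:example}
This model has $\gamma=0$. For every exogenous reformulation and every $n$, there is an instance with $F^*=n$ whose convex hull relaxation has value at most $2n/3$.
\end{proposition}
\begin{proof}
For $\theta\in\R^2$, define $f(x)=|\theta^\top B_jx|$ on the cone generated by $\mtc X_j$. This function is continuous and positively homogeneous on $\R^2$, and convex on each cone. Near a nonzero point of the ray through $r_j$, write $x=\sigma r_j+\tau r_{j+1}$. For $\tau<0$ we also have $x=(\sigma-\tau)r_j-\tau r_{j-1}$, so on both sides of the ray
\[
f(x)=\big|\big(\sigma+2\max\{-\tau,0\}\big)\,\theta^\top o_j+\tau\,\theta^\top o_{j+1}\big| .
\]
If $\theta^\top o_j=0$, this is convex. Otherwise it equals, near the point, a linear function plus $2|\theta^\top o_j|\max\{-\tau,0\}$. So $f$ is convex along all segments that avoid the origin, and by continuity it is convex.

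Let $z\in\mtc Z$ with $\bar x(z)\in\mtc X_l$. Sublinearity of $f$ gives $|\theta^\top B_l\bar x(z)|\le\sum_j|\theta^\top B_jv_j|$ for all $\theta$. By separation, $B_l\bar x(z)=\sum_jc_jB_jv_j$ for some $c_j\in[-1,1]$. Round to $(l,\bar x(z))$, and couple its sign with the sign of level $j$ so that their correlation is $c_j$. Every argument of $\psi$ in \eqref{eq:cp:obj} is then zero. Hence $\gamma=0$.

For the second claim, write $\Theta(r_j)=\chi_jo_j$ with random signs $\chi_j$. Since $r_4=r_1$ and $o_4=-o_1$, we have $\chi_4=-\chi_1$. Some $j\in\{1,2,3\}$ therefore has $\Pr(\chi_j\ne\chi_{j+1})\ge1/3$. One of the vectors $\theta=(1,0),(0,1),(-1,1)$ satisfies $\theta^\top o_j=\theta^\top o_{j+1}=1$. Let $\mtc U$ fix every $x_i$ at $(r_j+r_{j+1})/2$, and let $c=0$ and $Q=\sum_i|\theta^\top\xi_i|$. Then $F^*=n$. The relaxation can use $(\Theta(r_j)+\Theta(r_{j+1}))/2$, which costs $\Pr(\chi_j=\chi_{j+1})\le2/3$ per block.
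\end{proof}

\section{Optimality of the method}\label{sec:opt}

The lower bounds have two ingredients. The dual of the coupling problem supplies a recourse function for which an average of decisions is expensive. A reduction from satisfiability supplies constraints that force such averages whenever the formula is unsatisfiable.

\subsection{A recourse function from the dual problem}

\begin{lemma}\label{lem:dual}
Let $a\in(0,1]$ be rational and $0<g<\sup_{z\in\mtc Z}\gamma_a(z)$. There are rational $\lambda\in\Delta$, $x^j\in\mtc X_j$, $\theta_s\in\Lambda$ and $\beta_s\in\R^J$, and a constant $K>0$, such that
\[
\phi(w,\xi,t)=\max_{s\in\mtc S}\{\theta_s^\top\xi+\beta_s^\top w-d(s,t)\}
\]
is $K$-Lipschitz in $w$ and has the following properties.
\begin{itemize}
\item[(a)] $\sum_{j\in\mtc J}\lambda_j\sum_{t\in\mtc S_j}\pi_t\,\phi(e_j,\xi_t(x^j),t)=0$.
\item[(b)] If $w\in\Delta$, $j\in\mtc J$ and $x\in\mtc X_j$ satisfy $Mx=\sum_lw_lMx^l$, then
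\[
\sum_{s\in\mtc S_j}\pi_s\,\phi(\lambda,\xi_s(x)/a,s)\ge g-K\|w-\lambda\| .
\]
\end{itemize}
\end{lemma}
\begin{proof}
The feasible triples $(z,\hat z,\kappa)$ of \eqref{eq:cp} form a compact set and the objective is continuous. Hence $\gamma_a$ is lower semicontinuous. Rational points with $\lambda>0$ are dense in $\mtc Z$, so we can fix such a point $z$ with $\gamma_a(z)>g$. Put $x^j=v_j/\lambda_j$.

Write each term $\psi(\cdot)$ as a maximum over $\theta_s\in\Lambda$, and dualize \eqref{eq:cp:row} with multipliers $\lambda_j\beta_{sj}$. Linear programming duality gives rational $\theta_s$ and $\beta_s$ such that
\begin{align*}
\gamma_a(z)={}&\min_{\hat z}\sum_s\pi_s\Big(\theta_s^\top\xi_s[\hat z]/a+\hat\lambda_{j(s)}\beta_s^\top\lambda\Big)\\
&-\max_{\kappa\ge0}\sum_{s,t}\kappa_{st}\lambda_{j(t)}\Big(\theta_s^\top\xi_t(x^{j(t)})+\beta_{s\,j(t)}-d(s,t)\Big),
\end{align*}
where $\hat z$ is subject to \eqref{eq:cp:round} and $\kappa$ only to \eqref{eq:cp:col}. The maximum separates over $t$ and equals the left side of (a). Subtracting a common number from all $\beta_{sj}$ lowers both the minimum and the maximum by that number. We may therefore assume that (a) holds, and then the minimum equals $\gamma_a(z)$.

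If $Mx=\sum_l\lambda_lMx^l$, the choice $(j,x)$ is a feasible $\hat z$. Using $d(s,s)=0$, we obtain
\[
\sum_{s\in\mtc S_j}\pi_s\phi(\lambda,\xi_s(x)/a,s)\ge\sum_{s\in\mtc S_j}\pi_s\big(\theta_s^\top\xi_s(x)/a+\beta_s^\top\lambda\big)\ge\gamma_a(z)>g .
\]
Now consider the triples $(w,j,x)$ in (b) for which the left side is at most $g$. They form a compact set, and we have just shown that none has $w=\lambda$. On this set $\|w-\lambda\|$ is thus bounded away from zero, while the left side is bounded. So (b) holds for all sufficiently large $K$, as does the Lipschitz property.
\end{proof}

\subsection{First stage constraints}

A \emph{label cover} instance consists of a bipartite graph with edge set $E$, alphabets $\Sigma_L$ and $\Sigma_R$ for its two sides, and a map $f_e:\Sigma_L\to\Sigma_R$ for each edge. A labeling satisfies $e$ if $f_e$ maps the label of its left end to the label of its right end.

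We use the following result of Bafna, Minzer and Vyas \cite[Theorem~1.2]{BMV}. For each $\delta>0$ there is a polynomial time reduction from 3-SAT formulas of size $\nu$ to label cover instances of size $\nu(\log\nu)^{O(1)}$ with alphabets of constant size. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $\delta$. The constants depend on $\delta$.

\begin{lemma}\label{lem:poly}
Fix a rational $\lambda\in\Delta$ and $\eta>0$. From a 3-SAT formula of size $\nu$ one can construct in polynomial time an integer $n$ with $\nu\le n\le\nu(\log\nu)^{O(1)}$ and a polytope $\mtc K\subseteq[0,1]^{O(n)}$. Its points have the form $(\zeta,w_1,\dots,w_n)$ with $w_i\in\Delta$, and the following hold.
\begin{itemize}
\item[(a)] If the formula is satisfiable, $\mtc K$ has a point at which, for every $j$, exactly $\lambda_jn$ of the $w_i$ equal $e_j$.
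\item[(b)] Otherwise, every point of $\mtc K$ satisfies $\sum_i\|w_i-\lambda\|\le\eta n$.
\end{itemize}
The hidden constants depend on $\lambda$ and $\eta$.
\end{lemma}
\begin{proof}
Apply the reduction with $\delta=\eta^2$. Delete isolated vertices and, if necessary, replicate all edges equally often so that $|E|\ge\nu$. The vector $\zeta$ assigns to each vertex a probability distribution on its alphabet. For each edge $e$ we require that $f_e$ map the distribution at its left end to the distribution at its right end, which we denote by $\zeta_e$. These constraints are linear.

Since $\lambda$ is rational, there is a list $\Omega$ of constantly many maps $o:\Sigma_R\to\mtc J$ such that, for a uniformly random member, the values $o(\sigma)$ are independent with law $\lambda$. Index the blocks by $i=(e,o)\in E\times\Omega$ and impose
\[
w_{(e,o)}=\sum_{\sigma\in\Sigma_R}\zeta_e(\sigma)\,e_{o(\sigma)} .
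\]
This defines $\mtc K$. A labeling that satisfies all edges gives point masses $\zeta$, which proves (a).

For (b), take a point of $\mtc K$ and label the vertices independently according to $\zeta$. Edge $e$ is satisfied with probability $\|\zeta_e\|^2$, so the average of $\|\zeta_e\|^2$ over $E$ is at most $\eta^2$. By independence of the values $o(\sigma)$, the average of $\|w_{(e,o)}-\lambda\|^2$ over $\Omega$ is $\|\zeta_e\|^2(1-\|\lambda\|^2)$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

If $\mtc K$ is empty, linear programming detects this and the formula is unsatisfiable. In the reductions below we therefore assume that $\mtc K\ne\emptyset$.

\subsection{Approximation thresholds}

The randomized exponential time hypothesis (ETH) states that no bounded-error algorithm decides 3-SAT formulas with $\nu$ clauses in time $2^{o(\nu)}$; see \cite{IPZ}.

\begin{theorem}\label{thm:lower}
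Fix a block model satisfying A1, and let $0\le\gamma'<\gamma$. Consider randomized algorithms that return a decision with $\Ex F(\hat\bx)\le F^*+\gamma'n$ on all instances satisfying A2 and A3. No such algorithm runs in polynomial time unless $\collapse$. Under randomized ETH there is a constant $C$ such that none runs in time $2^{n/(\log n)^C}$ times a polynomial in the input size. Both statements hold already for instances with $L=O(\sqrt n)$ and without exogenous randomness.
\end{theorem}
\begin{proof}
Choose $g\in(\gamma',\gamma)$ and apply Lemma~\ref{lem:dual} with $a=1$. Choose $\eta>0$ with $g':=g-2K\eta>\gamma'$ and apply Lemma~\ref{lem:poly}. Let $c=0$ and
\begin{equation}\label{eq:U}
\mtc U=\Big\{(\zeta,w,u_1,\dots,u_n)~\Big|~(\zeta,w)\in\mtc K,\ u_i=\sum_jw_{ij}Mx^j\Big\}.
\end{equation}
The instance is feasible by A1. Its recourse is
\[
Q(u,\xi;\bs)=\sum_{i=1}^n\phi(w_i,\xi_i,s_i),
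\]
which is the value of a linear program with one epigraph variable per block. This value is finite for all real $u$ and $\xi$, so each optimal dual solution gives a subgradient of $Q$. Its component for $\xi_i$ is a convex combination of the $\theta_s$, and its component for $u$ has norm at most $K\sqrt n$. Thus A2 holds with $L=O(\sqrt n)$. The triangle inequality for $d$ gives A3.

Suppose that the formula is satisfiable. Take the point of Lemma~\ref{lem:poly}(a), and choose $(j,x^j)$ in every block with $w_i=e_j$. By Lemma~\ref{lem:dual}(a) this decision costs zero, so $F^*\le0$.

Suppose that the formula is unsatisfiable. By the Lipschitz property and part (b) of both lemmas, every decision satisfies
\[
F(\bx)\ge\sum_{i=1}^n\big(g-2K\|w_i-\lambda\|\big)\ge g'n .
\]

On these instances $F$ can be evaluated exactly in polynomial time, and $|F|=O(n)$. For a satisfiable formula the algorithm has $\Ex F(\hat\bx)\le\gamma'n$. By Markov's inequality, $F(\hat\bx)<g'n$ then holds with probability bounded away from zero. For an unsatisfiable formula it never holds. A constant number of runs therefore decides 3-SAT with bounded error.

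Finally, if $n\le\nu(\log\nu)^{C_0}$, then $C=C_0+1$ gives $n/(\log n)^C=o(\nu)$, which proves the statement under ETH.
\end{proof}

For the ratio we need a different recourse function, in which the blocks interact. A shortfall in their total forces the whole second stage to be scaled down.

\begin{theorem}\label{thm:lowerratio}
Fix a block model satisfying A1 and A4, and let $\alpha<\alpha'\le1$. There is $\delta>0$ such that the conclusions of Theorem~\ref{thm:lower} hold for algorithms that guarantee $\Ex R(\hat\bx)\ge\alpha'R^*-\delta n$ on all instances satisfying A2--A4.
\end{theorem}
\begin{proof}
Choose a rational $a\in(\alpha,\alpha')$. Then $\sup_z\gamma_a(z)>0$, and Lemma~\ref{lem:dual} applies with some rational $g>0$. Since $d=0$, we write $\phi(w,\xi)$. This function is positively homogeneous in $(w,\xi)$ and nonincreasing in $\xi$. Apply Lemma~\ref{lem:poly} with $\eta=g/(8K)$. Define $\mtc U$ by \eqref{eq:U}, let $c=0$ and $D=gn/4$, and put
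\begin{equation}\label{eq:Qratio}
Q(\xi)=\min_{\tau\in[0,1],\ (\zeta',w')\in\mtc K}\ \max\Big\{-\tau D,\ \sum_{i=1}^n\phi(\tau w'_i,\xi_i)-2\tau D\Big\}.
\end{equation}
This is a linear program in the variables $(\tau,\tau\zeta',\tau w')$. Its value is finite for all $\xi$, and is nonincreasing and $1$-Lipschitz in each coordinate. Hence A2 and A3 hold. The choice $\tau=0$ shows that $-D\le Q(\xi)\le0$ for $\xi\ge0$, so A4 holds as well.

Suppose that the formula is satisfiable. Take the decision from the proof of Theorem~\ref{thm:lower}, and let $\tau=1$ and $(\zeta',w')=(\zeta,w)$. The sum in \eqref{eq:Qratio} has independent bounded terms and mean zero. By Chebyshev's inequality it is at most $D$ with probability $1-O(1/n)$, and in that event $Q=-D$. Hence
\[
R^*\ge(1-O(1/n))D .
\]

Suppose that the formula is unsatisfiable, and fix any decision. By part (b) of both lemmas, $S=\sum_i\phi(\lambda,\xi_i/a)$ has mean at least $(g-K\eta)n=7gn/8$. Thus $S\ge3gn/4$ with probability $1-O(1/n)$, uniformly over decisions. In that event, for every $\tau\ge a$ and every $(\zeta',w')\in\mtc K$,
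\[
\sum_i\phi(\tau w'_i,\xi_i)=\tau\sum_i\phi(w'_i,\xi_i/\tau)\ge\tau\sum_i\phi(w'_i,\xi_i/a)\ge\tau(S-K\eta n)\ge2\tau D .
\]
The first inequality uses $\xi_i\ge0$. The second uses Lemma~\ref{lem:poly}(b), which holds for all points of $\mtc K$, including those chosen after $\xi$ is observed. The objective in \eqref{eq:Qratio} is therefore nonnegative for $\tau\ge a$, and it is at least $-aD$ for $\tau<a$. So every decision satisfies
\[
R(\bx)\le(a+O(1/n))D .
\]

Let $\delta=(\alpha'-a)g/8$. For a satisfiable formula, the algorithm has expected revenue at least $((\alpha'+a)/2-O(1/n))D$. Run it, sample the outcomes of its decision, and solve \eqref{eq:Qratio}. The realized revenue lies in $[0,D]$, and for large $n$ its expectations in the two cases differ by a constant fraction of $D$. A constant number of repetitions thus decides 3-SAT with bounded error, and we conclude as in Theorem~\ref{thm:lower}.
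\end{proof}

\subsection{A dichotomy}

Let $V(u)$ be the least cost of a decision with first component $u$. By A1, the domain of $V$ is convex.

\begin{theorem}\label{thm:dichotomy}
Fix a block model satisfying A1, and consider its instances satisfying A2 and A3. Statements (i) and (ii) below are equivalent and imply (iii). Unless $\collapse$, all three are equivalent.
\begin{itemize}
\item[(i)] The coupling gap is zero.
\item[(ii)] The function $V$ is convex in every instance.
\item[(iii)] A decision with expected error at most $\eps$ can be found in expected time polynomial in the input size, $L$ and $1/\eps$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $u=\sum_l\tau_lu^l$ be a convex combination, and let the decision $\bx^l$ attain $V(u^l)$. Generate a cut at $\bz=\sum_l\tau_l\bx^l\in\mtc P$. The rounded decision has first component $u$, so Theorems~\ref{thm:safe} and~\ref{thm:tight} give
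\[
V(u)\le\Ex\,\ell(\bz)+\gamma n=\sum_l\tau_l\,\Ex\,\ell(\bx^l)+\gamma n\le\sum_l\tau_lV(u^l)+\gamma n .
\]
Hence (i) implies (ii).

If $\gamma>0$, apply Lemma~\ref{lem:dual} with $a=1$. Take one block, $c=0$, $Q=\phi(w,\xi_1,s_1)$, and $\mtc U=\{(w,u_1)\mid w\in\Delta,\ u_1=\sum_jw_jMx^j\}$. Regarding $V$ as a function of $w$, we have $\sum_j\lambda_jV(e_j)\le0<g\le V(\lambda)$. So (ii) fails.

The claims about (iii) follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

\section{Application to production planning}\label{sec:app}

In the first two production planning variants of \cite{PH}, a block is a facility. It chooses a level $j$ and a volume $x$, and produces $Y_jx$ units, where $Y_j$ is a random yield. Units are shipped and sold at price $P$ as far as demand permits, and are salvaged at price $O<P$ otherwise.

The price condition in A2 is easy to verify. Let $\tau_q\ge0$ be optimal multipliers of the demand constraints, and let $c_{iq}\ge0$ be the unit shipping costs. Then $\max\{O,\max_q(P-c_{iq}-\tau_q)\}$ is an optimal multiplier for the supply of facility $i$, and it lies in $[O,P]$. In minimization form we can thus take $\Lambda=[-P,-O]$ and $d=0$.

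If the yields are independent across facilities and of demand, Theorem~\ref{thm:upper} applies. When the volume ranges are adjacent we take $M=1$, and arbitrary linear constraints on the volumes may be added. When they have gaps we take $M=0$ and append the production cost to the outcome.

The thresholds are explicit when the level affects only the spread of the yield. Let $\mtc X_j=[U_{j-1},U_j]$ with $0\le U_0<\dots<U_J$, and let $M=1$. Let $Y_j=\bar Y+\sigma_jZ>0$, where $\sigma_j\ge0$ and $Z$ has finite support, mean zero and minimum $-\underline Z$. Define the spread of the output by $\varsigma(x)=\min\{\sigma_jx\mid x\in\mtc X_j\}$, and let $\check\varsigma$ be its convex envelope on $[U_0,U_J]$.

\begin{proposition}\label{prop:yield}
For this model with $\Lambda=[-P,-O]$ and $d=0$,
\[
\gamma=\frac{P-O}{2}\;\Ex|Z|\;\sup_x\big(\varsigma(x)-\check\varsigma(x)\big).
\]
Its coupling ratio is
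\[
\alpha=\inf_{x>0}\frac{\bar Yx-\underline Z\,\varsigma(x)}{\bar Yx-\underline Z\,\check\varsigma(x)} .
\]
\end{proposition}
\begin{proof}
Fix $z\in\mtc Z$ and put $x=\bar x(z)$ and $\tau=\sum_j\sigma_jv_j$. For given $x$, the smallest possible $\tau$ is $\check\varsigma(x)$. Every rounding keeps the volume $x$. Let $Z_s$ be the value of $Z$ in scenario $s$, and let $t_j$ be the scenario of level $j$ that is coupled with the rounded scenario $s$. The coupling problem compares
\[
\xi=\bar Yx+\sigma_{j(s)}xZ_s\qquad\text{with}\qquad m=\bar Yx+\sum_j\sigma_jv_j\,\Ex[Z_{t_j}\mid s].
\]
Since $\Ex(\xi-m)=0$, its objective is $\frac12(P-O)\Ex|\xi-m|$. The triangle inequality and Jensen's inequality give
\[
\Ex|\xi-m|\ge\max\{\varsigma(x)-\tau,0\}\,\Ex|Z| .
\]
To attain this bound, round to a level that attains $\varsigma(x)$. If $\tau\le\varsigma(x)$, let $Z_{t_j}=Z_s$. Otherwise let $Z_{t_j}=Z_s$ with probability $\varsigma(x)/\tau$, and draw it independently with the remaining probability. In both cases $m=\bar Yx+\min\{\tau,\varsigma(x)\}Z_s$. This proves the first formula.

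For the second, we seek the largest $a\le1$ for which $\xi\ge am$ can hold in all scenarios. If $\tau\ge\varsigma(x)$, the coupling above gives $a=1$. Otherwise $x>0$, and under that coupling $\xi/m$ increases with $Z_s$. It therefore gives
\[
a=\frac{\bar Yx-\underline Z\,\varsigma(x)}{\bar Yx-\underline Z\,\tau}.
\]
No solution does better, since $m$ is always at least the denominator, and every rounding has a scenario in which $\xi$ is at most the numerator. Taking the infimum over $z$ completes the proof.
\end{proof}

Suppose that $U_0=0$ and $\sigma_1\ge\dots\ge\sigma_J$, so that higher levels are more reliable, as in the experiments of \cite{PH}. Then $\check\varsigma(x)=\sigma_Jx$, and
\[
\gamma=\frac{P-O}{2}\,\Ex|Z|\,\max_jU_j(\sigma_j-\sigma_J),\qquad\alpha=\frac{\min Y_1}{\min Y_J}.
\]
Restricting \eqref{eq:cp} to product couplings, that is, to first moments, would replace $\sigma_j-\sigma_J$ by $\sigma_j$ in the first formula. With optimal couplings, only the part of the spread that depends on the level causes an error.

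\section{Conclusions and future work}\label{sec:conc}

For two-stage linear programs with independent decision-dependent blocks satisfying A1--A3, we have determined the additive error attainable in polynomial time, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Under A4 we have also determined the attainable ratio. Both thresholds come from one linear program on a single block. Its primal solution carries a cut from one distribution to all the others, and its dual solution defines the recourse of a hard instance.

The lower bounds range over all first and second stage programs compatible with a block model. Particular structures, such as the transportation recourse of Section~\ref{sec:app}, may allow smaller errors, and their thresholds remain to be found. Our results do not cover integer recourse, more than two stages, or dependence between the scenarios of different blocks. We have also not tested the cuts computationally. Since their expectations can be made tight at any decision, a natural experiment is to use them in the exact method of \cite{PH}.

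\begin{thebibliography}{99}\small
\bibitem{BMV} M. Bafna, D. Minzer, and N. Vyas. Quasi-linear size PCPs with small soundness from HDX. With an appendix by Z. Yun. arXiv:2407.12762, 2024.
\bibitem{Balas} E. Balas. \emph{Disjunctive Programming}. Springer, 2018.
\bibitem{BCV} M. Bazotte, M. Carvalho, and T. Vidal. Solving two-stage stochastic programs with endogenous uncertainty via random variable transformation. arXiv:2402.15486, 2024.
\bibitem{BGS} M. Bellare, O. Goldreich, and M. Sudan. Free bits, PCPs, and nonapproximability: towards tight results. \emph{SIAM J. Comput.}, 27, 1998.
\bibitem{BR} M. Bellare and P. Rogaway. The complexity of approximating a nonlinear program. \emph{Math. Program.}, 69, 1995.
\bibitem{BRS} J. Bri\"et, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{Theory Comput.}, 13, 2017.
\bibitem{CTF} E. Cazelles, F. Tobar, and J. Fontbona. A novel notion of barycenter for probability distributions based on optimal weak mass transport. arXiv:2102.13380, 2021.
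\bibitem{DP} J. Deng and G. Pantuso. Pricing mobility services under decision-dependent demand uncertainty: a carsharing case. arXiv:2606.12165, 2026.
\bibitem{FGPW} S. Fatemi-Anaraki, M. Grunow, G. Pantuso, and S. Weltge. Network flexibility design under endogenous uncertainty. arXiv:2609.31420, 2026.
\bibitem{GG} V. Goel and I. E. Grossmann. A class of stochastic programs with decision dependent uncertainty. \emph{Math. Program.}, 108, 2006.
\bibitem{GRST} N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali. Kantorovich duality for general transport costs and applications. \emph{J. Funct. Anal.}, 273, 2017.
\bibitem{Gue} O. Gu\'eant. Convex order beyond dimension one: projection tests, counterexamples and Gaussian mixtures. arXiv:2610.07404, 2026.
\bibitem{HBT} L. Hellemo, P. I. Barton, and A. Tomasgard. Decision-dependent probabilities in stochastic programs with recourse. \emph{Comput. Manag. Sci.}, 15, 2018.
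\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.}, 63, 2001.
\bibitem{JWW} T. W. Jonsbr{\aa}ten, R. J.-B. Wets, and D. L. Woodruff. A class of stochastic programs with decision dependent random elements. \emph{Ann. Oper. Res.}, 82, 1998.
\bibitem{JP} B. Jourdain and G. Pag\`es. Convex comparison of Gaussian mixtures. arXiv:2410.07958, 2024.
\bibitem{KTK} M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Comput. Math. Math. Phys.}, 20, 1980.
\bibitem{LY} J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. In \emph{STOC}, 2013.
\bibitem{MA} H. Medal and S. Affar. A successive refinement for solving stochastic programs with decision-dependent random capacities. arXiv:2409.08403, 2024.
\bibitem{MPZ} J. Miller, J. C. Perdomo, and T. Zrnic. Outside the echo chamber: optimizing the performative risk. arXiv:2102.08570, 2021.
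\bibitem{Nes} Y. Nesterov. Primal-dual subgradient methods for convex problems. \emph{Math. Program.}, 120, 2009.
\bibitem{PH} G. Pantuso and M. Hewitt. The L-shaped method for stochastic programs with decision-dependent uncertainty. arXiv:2506.12753, 2025.
\bibitem{Rag} P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In \emph{STOC}, 2008.
\bibitem{SS} S. Shalev-Shwartz. Online learning and online convex optimization. \emph{Found. Trends Mach. Learn.}, 4, 2012.
\bibitem{Str} V. Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36, 1965.
\bibitem{UB} M. Udell and S. Boyd. Bounding duality gap for separable problems with linear constraints. \emph{Comput. Optim. Appl.}, 64, 2016.
\bibitem{VW} R. M. Van Slyke and R. Wets. L-shaped linear programs with applications to optimal control and stochastic programming. \emph{SIAM J. Appl. Math.}, 17, 1969.
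\end{thebibliography}

\end{document}
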